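# Kronecker Trend Filtering Past the Phase Transition: Exact Hölder Rates and Saturation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $k$th order Kronecker trend filtering (KTF) on a $d$-dimensional lattice when the effective smoothness $s=(k+1)/d$ is below $1/2$. Sadhanala, Wang, Hu and Tibshirani (2021) proved the rate $n^{-s}$ in this regime, and asked whether KTF attains the faster minimax rate $n^{-2s/(2s+1)}$ on Hölder signals of smoothness $k+1$. We show that it does not, however it is tuned. We also show that $n^{-s}$ is not the limit of the method. Over a Hölder class of arbitrary smoothness $\alpha$, no tuning achieves a rate exponent larger than
$$\gamma=\min\Big\{\frac{2s\alpha}{\alpha+k+1},\ s+\frac1{2d}\Big\},$$
while one universal tuning achieves $n^{-\gamma}+n^{-2s/(2s+1)}$ up to log factors. This determines the exact exponent for every $\alpha\le d/2$, and for every $\alpha$ when $d\ge\max\{6,2k+5\}$. The upper bound holds locally, wherever the signal is smooth. Its proof combines a partial regularity estimate for the KTF problem with a concentration argument that upgrades regularity at most lattice points to control of the full squared error.

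## 1 Introduction

We observe responses from the nonparametric regression model
$$y_i=f_0(x_i)+\epsilon_i,\qquad i=1,\dots,n,\tag{1}$$
where the errors are i.i.d. $N(0,1)$, $n=N^d$, and the design points form the lattice $\{1/N,2/N,\dots,1\}^d$. The goal is to estimate $\theta_0=(f_0(x_1),\dots,f_0(x_n))$ in mean squared error.

Total variation (TV) methods are built for signals whose smoothness varies over the domain. A basic question is what they give up where the signal happens to be smooth. In low dimensions, they attain the minimax rate on the Hölder class of matching order, up to log factors. This paper treats high dimensions, where the answer is different.

### 1.1 Review: Kronecker trend filtering

For an integer $k\ge0$, the $k$th order KTF estimate $\hat\theta=\hat\theta_\lambda$ solves
$$\underset{\theta\in\mathbb R^n}{\text{minimize}}\ \ \frac12\|y-\theta\|_2^2+\lambda\|D\theta\|_1,\tag{2}$$
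where $D\theta$ lists the forward differences of $\theta$ of order $k+1$ in each of the $d$ coordinate directions. The case $k=0$ is anisotropic TV denoising. The quantity $\|D\theta\|_1$ is the Kronecker total variation (KTV) of $\theta$.

Sadhanala et al. (2021) found a phase transition at $s=1/2$ for the canonical KTV class $\{\|D\theta\|_1\le n^{1-s}\}$. Up to log factors, the minimax rate is $n^{-2s/(2s+1)}$ for $s\ge1/2$ and $n^{-s}$ for $s<1/2$, and KTF attains it. The class contains a Hölder ball whose minimax rate is $n^{-2s/(2s+1)}$ for all $s$.

They left open whether KTF attains this Hölder rate when $s<1/2$ (their Figure 2 and Sections 5.2 and 8.3). For $k=0$, the question goes back to Sadhanala et al. (2016), who posed it for Sobolev balls. Experiments with $d=3$ in both papers show TV denoising doing better than the available theory predicts.

### 1.2 Related work

**Rates on lattices.** For $k=0$, Hütter and Rigollet (2016) proved the rate $n^{-1/d}$, and obtained Hölder bounds for $\alpha\le1$ by approximation. Our upper bound for $\alpha\le k+1$ uses their approximation idea. Sadhanala et al. (2017, 2021) treat higher orders. For $s<1/2$, these bounds do not go below $n^{-s}$ at a general smooth signal. Faster rates are known in the plane for signals that are constant on rectangles (Chatterjee and Goswami, 2021; Zhang, 2026).

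**Least squares over large classes.** Least squares can be suboptimal over large classes (Birgé and Massart, 1993). Kur, Putterman and Rakhlin (2023) showed that over a convex class this must be due to bias, since the variance is at most the minimax rate of the class. We also separate bias from variance by Gaussian concentration. For the KTV class, however, their variance bound is again $n^{-s}$, up to log factors.

The closest analogues we know of are two recent preprints on constrained least squares. The first (arXiv:2612.35456) studies worst-case risk and bias in convex and Lipschitz regression. The second (arXiv:2612.45956) studies convex least squares at a strongly convex function. There, the risk improves with the smoothness of the Hessian, and a strip of width $n^{-1/(2d)}$ plays a role. Our bias and boundary terms are counterparts of those effects. A KTF estimate obeys no shape constraint, though, so its local averages do not control its individual values. Overcoming this is the main work below.

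**Analytic tools.** We borrow the difference quotient method of Nirenberg (1955), Caccioppoli-type energy estimates, the integration by parts behind the div-curl lemma (Murat, 1978), and the basis of Alpert (1993). The discrete versions we need are proved here.

### 1.3 Summary and outline

- In Section 2, we define the Hölder classes and the rate exponent.
- In Section 3, we give upper and lower bounds on the risk of KTF, and resolve the adaptivity question.
- In Section 4, we discuss what remains open.

All proofs are deferred to the appendix.

## 2 Smoothness classes

For $\alpha>0$, let $q$ be the largest integer strictly below $\alpha$. Consider functions on $\mathbb R^d$ whose partial derivatives of order at most $q$ are bounded by 1, and whose partial derivatives of order $q$ are $(\alpha-q)$-Hölder with constant 1. We write $\mathcal H^\alpha$ for their restrictions to $[0,1]^d$. Any other fixed radius changes only the constants below.

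The minimax rate over $\mathcal H^\alpha$ is $n^{-2\alpha/(2\alpha+d)}$. The Hölder class $C^k(1;[0,1]^d)$ of Sadhanala et al. (2021) corresponds to $\alpha=k+1$, and contains $\mathcal H^{k+1}$.

Define
$$\gamma(\alpha)=\min\Big\{\frac{2s\alpha}{\alpha+k+1},\ s+\frac1{2d}\Big\},\qquad \alpha^*=\frac{(k+1)(2k+3)}{2k+1}.\tag{3}$$
The exponent $\gamma(\alpha)$ increases up to $\alpha^*$ and is constant afterwards. It equals $s$ at $\alpha=k+1$.

## 3 Estimation theory

Throughout, $k,d,\alpha$ are fixed, $s<1/2$, and $n\to\infty$.

### 3.1 Upper bounds on estimation risk

**Theorem 1.** *Let $U\subseteq[0,1]^d$ be a closed axis-aligned box with nonempty interior, and let $U^+$ be a relatively open subset of $[0,1]^d$ containing $U$. Suppose that $|f_0|\le1$, and that $f_0$ agrees on $U^+$ with a member of $\mathcal H^\alpha$. Then KTF with $\lambda=\log^3n$ satisfies*
$$\frac1n\,\mathbb E\sum_{x_i\in U}(\hat\theta_i-\theta_{0i})^2\le C\Big(n^{-\gamma(\alpha)}\log^9n+n^{-\frac{2s}{2s+1}}\Big),$$
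*where $C$ depends only on $k,d,\alpha,U,U^+$. In particular, taking $U=U^+=[0,1]^d$ bounds the worst-case risk over $\mathcal H^\alpha$.*

**Remark 1.** For every $\alpha>k+1$, the bound is polynomially smaller than $n^{-s}$. The tuning parameter depends on neither $\alpha$ nor $U$. The signal may be arbitrarily rough outside $U^+$, and its derivatives may vanish or change sign anywhere.

**Remark 2.** The usual basic inequality cannot give this result. It bounds the loss together with $\lambda\|D\hat\theta\|_1/n$, which is generally at least of order $n^{-s}$. Nor is it enough to know the KTV of the estimate, since the canonical class has room for order $n^{1-s}$ spikes of unit height.

The proof has three main parts.

1. We bound the bias by taking difference quotients of the *expected* estimate.
2. We show that at most lattice points and most scales, each directional difference of a near-minimizer of (2) has essentially one sign. This prevents spikes from forming at those points (Lemma 4).
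3. We control the remaining points. Concentration lets us replace a data-dependent set of points by a fixed one, and a random shift moves most of a fixed set onto the points already handled. We repeat this on whatever is left.

### 3.2 Lower bounds on estimation risk

**Theorem 2.** *There is a sequence $f_n\in\mathcal H^\alpha$ such that, with $f_0=f_n$, for every $\eta>0$,*
$$\mathbb P\Big(\inf_{\lambda\ge0}\frac1n\|\hat\theta_\lambda-\theta_0\|_2^2\ge n^{-\gamma(\alpha)-\eta}\Big)\to1.$$
*For $\alpha\ge\alpha^*$, one can take $f_n$ to be a fixed multiple of the $(k+1)$st power of the first coordinate.*

**Remark 3.** The infimum is inside the probability. The theorem therefore covers cross-validation, unbiased risk estimation, and even an oracle that knows $\theta_0$. The delicate range is $\lambda\asymp\sqrt{\log n}$, where the noise might cancel the shrinkage caused by the penalty. Lemma 5 rules this out.

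### 3.3 Summary of rates

Let $R_{\rm KTF}(\alpha)$ be the worst-case mean squared error of KTF over $\mathcal H^\alpha$, minimized over all data-dependent rules for choosing $\lambda$.

**Corollary 1.** *Let $s<1/2$.*

*(a) KTF is suboptimal by a power of $n$ over every class $\mathcal H^\alpha$. In particular, $R_{\rm KTF}(k+1)=n^{-s+o(1)}$.*

*(b) If $\alpha\le d/2$ or $d\ge\max\{6,2k+5\}$, then $R_{\rm KTF}(\alpha)=n^{-\gamma(\alpha)+o(1)}$.*

*(c) We have $R_{\rm KTF}(\alpha)\le n^{-2s/(2s+1)+o(1)}$ if and only if $\alpha\ge d/2$ and $d\le\max\{6,2k+4\}$.*

| Regime | KTF, lower bound | KTF, upper bound |
|---|---|---|
| $\alpha\le\min\{\alpha^*,d/2\}$ | $n^{-2\alpha/(\alpha/s+d)}$ | $n^{-2\alpha/(\alpha/s+d)}$ |
| $\alpha^*\le\min\{\alpha,d/2\}$ | $n^{-s-1/(2d)}$ | $n^{-s-1/(2d)}$ |
| $d/2<\min\{\alpha,\alpha^*\}$ | $n^{-\gamma(\alpha)}$ | $n^{-2s/(2s+1)}$ |

*Table 1: Rates over $\mathcal H^\alpha$ when $s<1/2$, up to factors $n^{o(1)}$. The minimax rate is $n^{-2\alpha/(2\alpha+d)}$ in every row.*

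**Remark 4.** Part (a) answers the question of Sadhanala et al. (2021) in the negative. Part (c) explains why their experiment pointed the other way. It used a linear signal with $k=0$ and $d=3$, for which Theorem 1 gives the Hölder rate $O(n^{-2/5})$. A second phase transition occurs after $d=6$. For $d\ge7$, optimally tuned TV denoising has error $n^{-3/(2d)+o(1)}$ at a coordinate function. This is slower than the minimax rate $n^{-2/(d+2)}$ over all Lipschitz functions.

## 4 Discussion

We showed that, past the phase transition, KTF benefits from additional smoothness at a suboptimal exponent, until a boundary effect halts the improvement. Three directions remain.

**The remaining dimensions.** Our bounds do not match in the last row of Table 1. This row requires $\alpha>d/2$, and either $k=0$ with $d\in\{3,4,5\}$, or $k\ge1$ with $d\in\{2k+3,2k+4\}$. Closing it calls for a finer analysis of the variance.

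**Subpolynomial factors.** We have identified exponents only. The choice $\lambda=\log^3n$ is convenient, and we have not tried to bring it down to $\sqrt{\log n}$.

**Bias correction.** The lower bound is driven by shrinkage. It would be useful to know whether refitting the residuals restores the minimax rate.

## Appendix A: Proofs

The lemmas cited here are proved in Appendix B, using only Section A.1.

### A.1 Notation and optimality conditions

Put $m=k+1$ and $h=N^{-m}=n^{-s}$, so that $d>2m$. Constants $c,C>0$ do not depend on $n$ or $f_0$, and $n$ is large.

We rescale the lattice to $\Omega=\{1,\dots,N\}^d$. We also use the torus $\mathbb T=(\mathbb Z/N'\mathbb Z)^d$, where $N'$ is the power of two in $[4N,8N)$. On $\mathbb T$, the operator $D$ includes the differences that wrap around, so it commutes with the shifts $T_av=v(\cdot+a)$. Let $M_t$ be the average of $T_a$ over $a\in\{0,\dots,t-1\}^d$. Distances and closed balls $B(x,r)$ refer to the sup norm.

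Let $\Delta_j$ be the forward difference in direction $j$. Row $(j,x)$ of $Dv$ is $\Delta_j^mv(x)$, and its *stencil* is $\{x,x+e_j,\dots,x+me_j\}$. We write $\|v\|_{p,Q}$ for the $\ell_p$ norm on $Q$. For differences, this norm includes only the stencils contained in $Q$. A function $\chi$ multiplies row $(j,x)$ by $\chi(x)$, and
$$[D,\chi]v=D(\chi v)-\chi Dv.$$
A *polynomial* has degree at most $k$ in each variable, and $P_Q$ is the orthogonal projection onto polynomials on a box $Q$.

Write $u=\hat\theta-\theta_0$. By duality, $y-\hat\theta$ is the projection of $y$ onto $\mathcal K=\{D^\top z:\|z\|_\infty\le\lambda\}$, and there is a vector $z$ with
$$u=\epsilon-D^\top z,\qquad\|z\|_\infty\le\lambda,\qquad z\,D\hat\theta=\lambda|D\hat\theta|\ \text{ in every row}.\tag{4}$$
In particular, $\hat\theta$ is a 1-Lipschitz function of $y$.

We use two standard Gaussian facts (Boucheron et al., 2013). If $F$ is a real-valued 1-Lipschitz function of $\epsilon$, then $\operatorname{Var}F\le1$ and $\mathbb Ee^{t(F-\mathbb EF)}\le e^{t^2/2}$ for all real $t$.

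### A.2 Proof of Theorem 1

For $\alpha>\alpha^*$, the class $\mathcal H^\alpha$ lies in a constant multiple of $\mathcal H^{\alpha^*}$. We may therefore assume $\alpha\le\alpha^*$. Set
$$\tau=\lambda h,\qquad\ell=\lceil(\lambda/h)^{1/(2m)}\rceil\asymp N\tau^{1/(2m)},\qquad\Xi=n\tau^{2\alpha/(\alpha+m)}.$$
Since $2\alpha/(\alpha+m)\le3/2$, we have $\Xi\le n^{1-\gamma(\alpha)}\log^{9/2}n$.

Let $U_N=NU\cap\Omega$, and let $g\in\mathcal H^\alpha$ agree with $f_0$ on $U^+$. By (4), $\|u\|_2\le\|\epsilon\|_2+C\lambda\sqrt n$. Thus the event on which the noise decomposition (18) of Lemma 2 fails contributes negligibly to the risk.

**Step 1: the case $\alpha\le m$.** Convolve $g$ with a smooth compactly supported kernel of integral one whose moments of orders $1,\dots,m$ vanish, at bandwidth $t=\tau^{1/(\alpha+m)}$. The result satisfies $\|g-g_t\|_\infty\le Ct^\alpha$ and $\|\partial_j^mg_t\|_\infty\le Ct^{\alpha-m}$. By the Lipschitz property, replacing $f_0$ by $f_0-g+g_t$ changes $u$ by at most $C\sqrt\Xi$ in $\ell_2$.

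For the new signal, apply Lemma 3 at $x\in U_N$ with $\rho=\ell$ and $h'=ht^{\alpha-m}$. Its hypothesis holds because the weight $\omega_x$ is at most $Ce^{-cN/\ell}$ outside $NU^+$. Summing (20) over a cover of $U_N$ gives $\|u\|_{2,U_N}^2\le Cn\lambda h'=C\Xi$, as required.

From now on, $\beta=\alpha-m$ lies in $(0,2m/(2m-1)]$. In this range, $\beta\le2$ and $\min\{\beta,1\}/(2m)\ge\beta/(2m+\beta)$. Hence
$$n\tau(\ell/N)^{\min\{\beta,1\}}\le C\Xi.\tag{5}$$

**Step 2: reduction to the torus.** Multiply $g$ by a smooth cutoff equal to one on $[0,1]^d$ and supported in $(-1,2)^d$. Sample the product at spacing $1/N$ to obtain a signal on $\mathbb T$, and extend the noise by independent variables. Let $\tilde u,\tilde z$ be the quantities in (4) for this periodic problem, and put $w=u-\tilde u$ on $U_N$.

Suppose (18) holds for both problems. By (20), each box $Q=B(x,\ell)\cap U_N$ with $x\in U_N$ satisfies
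$$\|w\|_{2,Q}^2+\lambda\|Dw\|_{1,Q}+\lambda\ell^{-m}\|w\|_{1,Q}\le C\tau\ell^d.\tag{6}$$
For the last term, we used Cauchy–Schwarz and $\lambda\ell^{-m}\le\sqrt\tau$.

Take a smooth cutoff $0\le\chi\le1$ at scale $\ell$. Let it vanish within distance $\ell$ of $\mathbb Z^d\setminus U_N$, and equal one beyond distance $2\ell$. On its support, $w=-D^\top(z-\tilde z)$. The two signals agree on $U_N$, so (4) also gives $(z-\tilde z)Dw\ge0$ in every row there. Therefore
$$\|\chi w^2\|_1=-\langle z-\tilde z,D(\chi w)\rangle\le2\lambda\|[D,\chi]w\|_1.$$
Within $U_N$, both this commutator and $1-\chi$ are supported in a layer covered by $C(N/\ell)^{d-1}$ boxes as in (6). Lemma 1(c) and (5) give
$$\|w\|_{2,U_N}^2\le Cn\tau\ell/N\le C\Xi.$$

We now work on $\mathbb T$ and drop the tildes. It remains to prove
$$\mathbb E\|u\|_2^2\le C\big(\Xi\log^4n+n^{1/(2s+1)}\big).\tag{7}$$
Each row of $D\theta_0$ is $h$ times a local average of an $m$th derivative. Thus $\|D\theta_0\|_\infty\le Ch$, and
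$$\|(I-T_a)D\theta_0\|_\infty\le Ch(|a|/N)^{\min\{\beta,1\}},\qquad\|(2I-T_a-T_{-a})D\theta_0\|_\infty\le Ch(|a|/N)^\beta.\tag{8}$$

**Step 3: the bias.** Let $\bar u=\mathbb Eu$, and let $\Pi$ be the projection onto $\mathcal K$. Then $-\bar u=\mathbb E\Pi(\theta_0+\epsilon)\in\mathcal K$. Shift invariance of the noise gives $-T_a\bar u=\mathbb E\Pi(T_a\theta_0+\epsilon)$.

A projection onto a convex set satisfies $\|\Pi y-\Pi y'\|_2^2\le\langle\Pi y-\Pi y',y-y'\rangle$. Apply this to $y=\theta_0+\epsilon$ and $y'=T_a\theta_0+\epsilon$, and take expectations. By Jensen's inequality and (8),
$$\|\bar u-T_a\bar u\|_2^2\le\langle-\bar u,(2I-T_a-T_{-a})\theta_0\rangle\le Cn\tau(|a|/N)^\beta.$$
Hence $\|\bar u-M_t^m\bar u\|_2^2\le Cn\tau(t/N)^\beta$. The operator $\Delta_jM_t$ has norm at most $2/t$ on $\ell_\infty$, so $-\bar u\in\mathcal K$ implies $\|M_t^m\bar u\|_\infty\le C\lambda t^{-m}$. Choosing $t=\lceil N\tau^{1/(\alpha+m)}\rceil$ yields
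$$\|\bar u\|_2^2\le C\Xi.\tag{9}$$

**Step 4: decay at most points.** Let $R=\mathbb E\|u\|_2+5\sqrt{\log n}$. Let $\mathcal E$ be the event that (18) holds and $R-10\sqrt{\log n}\le\|u\|_2\le R$. Then $\mathbb P(\mathcal E^c)\le2n^{-10}$. For $\|v\|_2\le R$, define
$$X(v)=\langle\epsilon,v\rangle-\tfrac12\|v\|_2^2-\lambda\|D(\theta_0+v)\|_1,\qquad\operatorname{gap}(v)=\max_{\|v'\|_2\le R}X(v')-X(v).$$
On $\mathcal E$ the maximum is attained at $u$, and (4) gives
$$\operatorname{gap}(v)=\tfrac12\|v-u\|_2^2+\lambda\|D(\theta_0+v)\|_1-\langle z,D(\theta_0+v)\rangle.\tag{10}$$

We use the notation $\mu_v,G_v$ and the constants $K,r_0$ of Lemma 4. The required size of $K$ depends only on $d$, and is specified in Step 6. Consider the scales $r=r_0K^i$, up to a last one $L\asymp N^{2m/(2m+d)}$. Since $d>2m$,
$$nh^2L^{2m}\asymp nL^{-d}\asymp n^{1/(2s+1)},\qquad hL^{2m}\to0,\qquad KL\le\ell.\tag{11}$$

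Fix such a scale $r$, and work on $\mathcal E$. Put $q=D^\top(z-z_0)=\epsilon_0-u$. By (20), $\|q\|_{2,B}^2\le C\tau\ell^d$ for every ball $B$ of radius $2\ell$. By Markov's inequality, at least $7/8$ of the points $x$ in any ball of radius $\ell$ satisfy $\|q\|_{2,B(x,Kr)}^2\le C\tau r^d$.

Call $x$ *good* if it satisfies both this bound and the conclusion of Lemma 4. At least $3/4$ of every ball of radius $\ell$ is good. For a large constant $C_1$, define the nonrandom functions
$$\xi_x(v)=\Big(\mu_v(x,r)-K^{m-d+1/2}\mu_v(x,Kr)-C_1hr^d-C_1\sqrt{hr^d}\,\|v\|_{2,B(x,Kr)}\Big)_+.$$
We have $G_v(x,Kr)\le G_{\theta_0+v}(x,Kr)+C\lambda hr^d$. Thus Lemma 4 gives $\xi_x(v)\le C\lambda^{-1}G_{\theta_0+v}(x,Kr)$ at every good point.

Call a set $S$ *separated* if its points are at least $r$ apart. The balls $B(x,Kr)$, $x\in S$, then have bounded overlap. By (10), there is a number $\nu_0=C/\lambda$ such that, on $\mathcal E$,
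$$\sum_{x\in S,\ x\text{ good}}\xi_x(v)\le\nu_0\operatorname{gap}(v)\quad\text{for all separated }S\text{ and all }\|v\|_2\le R.\tag{12}$$

**Step 5: from most points to all points.** For separated $S$, an integer $j\ge0$, and real $M>0$, define
$$Y_j(S)=\max_{\|v\|_2\le R}\Big\{\sum_{x\in S}\xi_x(v)-j\nu_0\operatorname{gap}(v)\Big\},\qquad Y_j^*(M)=\max_{S\text{ separated},\ |S|\le M}Y_j(S).$$
The empty set is allowed. Cauchy–Schwarz gives
$$0\le Y_j(S)\le Cr^{d/2}R\sqrt{|S|}\le nR\sqrt{|S|}.$$
Put $J=\lceil15\log n\rceil$ and $\nu=J\nu_0\asymp\log^{-2}n$. We make three observations for $1\le j\le J$.

First, $Y_j(S)$ is $2\nu R$-Lipschitz in $\epsilon$. There are at most $(Cn)^M$ sets of size at most $M$. Gaussian concentration therefore gives
$$\mathbb EY_j^*(M)\le\max_{S\text{ separated},\ |S|\le M}\mathbb EY_j(S)+C\nu R\sqrt{M\log n}.$$

Second, $\xi_{x+a}(v)=\xi_x(T_av)$. Thus $Y_j(S+a)$ is the value of $Y_j(S)$ computed with noise $T_a\epsilon$ and signal $T_a\theta_0$. If $|a|\le\ell$, shifting the signal changes $X$ uniformly by at most $\lambda\|(I-T_a)D\theta_0\|_1\le C\Xi$, by (5) and (8). As $T_a\epsilon$ has the law of $\epsilon$,
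$$\mathbb EY_j(S)\le\mathbb EY_j(S+a)+C\nu\Xi\qquad(|a|\le\ell).$$

Third, fix $\epsilon\in\mathcal E$ and a separated set with $|S|\le M$. By (12), $Y_j(S+a)\le Y_{j-1}(S_a)$, where $S_a$ consists of the points of $S+a$ that are not good. The average of $|S_a|$ over $|a|\le\ell$ is at most $M/4$. So $|S_a|\le M/2$ for at least half of these shifts, and
$$\operatorname*{average}_{|a|\le\ell}\,Y_j(S+a)\le\tfrac12Y_{j-1}^*(M)+\tfrac12Y_{j-1}^*(M/2).$$

Combine the three observations. The event $\mathcal E^c$ contributes at most $2n^{-9}R\sqrt M$, and we obtain
$$\mathbb EY_j^*(M)\le\tfrac12\mathbb EY_{j-1}^*(M)+\tfrac12\mathbb EY_{j-1}^*(M/2)+C\nu R\sqrt{M\log n}+C\nu\Xi.$$
Since $\frac12+\frac1{2\sqrt2}<\frac78$, induction on $j$ shows that for all $M>0$,
$$\mathbb EY_j^*(M)\le\big((7/8)^jn+8C\nu\sqrt{\log n}\big)R\sqrt M+Cj\nu\Xi.$$
At $j=J$ we have $(7/8)^Jn\le1/n$. Apply concentration once more, with a union bound over the scales and the integers $1\le M\le|\mathbb T|$. With probability tending to one, for all of these,
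$$Y_J^*(M)\le a_1\sqrt M+a_2,\qquad a_1=\frac{CR}{\log^{3/2}n},\quad a_2=\frac{C\Xi}{\log n}.$$

Let $\xi_{(1)}\ge\xi_{(2)}\ge\cdots$ be the values $\xi_x(u)$, for $x$ in the subgrid $r\mathbb T$ of spacing $r$. On $\mathcal E$ we have $\operatorname{gap}(u)=0$, so $M\xi_{(M)}\le a_1\sqrt M+a_2$. Considering which of the two terms is larger gives
$$\xi_{(M)}^2\le(4a_1^2+2a_2\xi_{(1)})/M.$$
By (20) at radius $r$, we have $\xi_{(1)}\le C\lambda r^{d-2m}$. Summing over $M$,
$$r^{2m-d}\sum_{x\in r\mathbb T}\xi_x(u)^2\le C\Big(\frac{R^2}{\log^2n}+\lambda\Xi\Big).\tag{13}$$

**Step 6: summing over scales.** Work on $\mathcal E$ and the event (13). Define
$$W_r=r^{2m-d}\sum_{x\in r\mathbb T}\mu_u(x,r)^2.$$
Assign each $x\in r\mathbb T$ to a nearest point $x'\in Kr\mathbb T$. Then $B(x,Kr)\subseteq B(x',2Kr)$, and the balls $B(x,r)$ overlap at most $3^d$ times. Every stencil in $B(x',2Kr)$ lies in one of $5^d$ neighboring balls $B(x'',Kr)$ with $x''\in Kr\mathbb T$. Hence, with $C_2$ depending only on $d$,
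$$\sum_{x\in r\mathbb T}\mu_u(x,r)\mu_u(x,Kr)\le C_2\sum_{x'\in Kr\mathbb T}\mu_u(x',Kr)^2.$$

For nonnegative numbers, $p\le p_1+p_2$ implies $p^2\le2pp_1+p_2^2$. Apply this to the definition of $\xi_x(u)$, with $p=\mu_u(x,r)$ and $p_1=K^{m-d+1/2}\mu_u(x,Kr)$. Using (13),
$$W_r\le2C_2K^{1/2-m}W_{Kr}+C\Big(\frac{R^2}{\log^2n}+\lambda\Xi+nh^2r^{2m}+hr^{2m}R^2\Big).$$
We take $K\ge16C_2^2$, so that the first coefficient is at most $1/2$. Summing over the $O(\log n)$ scales and using (11),
$$\sum_{r\le L}W_r\le2W_L+C\big(\Xi\log^4n+nL^{-d}\big)+o(1)R^2.\tag{14}$$

It remains to bound $W_L$. Let $P$ project onto piecewise polynomials on the dyadic cubes of side $\delta_1L$, where $\delta_1$ is a small constant power of two. Take the weights $\omega_x$ with $\rho=L$. Lemma 1(a) gives
$$\|\omega_x(u-Pu)\|_1\le C(\delta_1L)^m\|\omega_xDu\|_1.$$
For small $\delta_1$, this term can be absorbed into the left side of (19). That leaves
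$$\mu_u(x,L)\le ChL^d+CL^{-m}\|\omega_xPu\|_1.$$
By Cauchy–Schwarz and $\sum_{x\in L\mathbb T}\omega_x\le C$, we get $W_L\le C(nh^2L^{2m}+\|Pu\|_2^2)$.

Now expand $u-Pu$ in the basis of Lemma 2. By (17), the cells of side $r'$ contribute at most $CW_r$ to $\|u-Pu\|_2^2$, where $r$ is the smallest of our scales with $r\ge r'$. Together with (14), this yields
$$\|u\|_2^2\le C\big(\|Pu\|_2^2+\Xi\log^4n+nL^{-d}\big)+o(1)R^2.\tag{15}$$

Every unit linear functional of $u$ has variance at most one. So (9) gives
$$\mathbb E\|Pu\|_2^2\le\|\bar u\|_2^2+\operatorname{rank}P\le C(\Xi+nL^{-d}).$$
By Markov's inequality, there is an outcome in $\mathcal E$ at which (15) holds and $\|Pu\|_2^2\le2\mathbb E\|Pu\|_2^2$. At this outcome $R\le\|u\|_2+10\sqrt{\log n}$. We conclude that $R^2\le C(\Xi\log^4n+nL^{-d})$. Finally, $\mathbb E\|u\|_2^2\le(\mathbb E\|u\|_2)^2+1\le R^2$, which proves (7). ∎

### A.3 Proof of Theorem 2

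Write $\gamma=\gamma(\alpha)\le1/2$. Here $x_1$ denotes the first coordinate of $x\in\Omega$. We choose a signal $\theta_0$, a length $\rho$, a $\rho$-weight $\omega\le1$, and a function $\varphi$, as follows.

- If $\alpha<\alpha^*$, take $\rho=N^{\alpha/(\alpha+m)}$, $\theta_0=c_0\rho^{-m}\sin(x_1/\rho)$, $\omega=1$, and $\varphi=\theta_0$.
- If $\alpha\ge\alpha^*$, take $\rho=\sqrt N$, $\theta_0=c_0(x_1/N)^m$, $\omega=e^{-x_1/\rho}$, and $\varphi=c_0m!\,\rho^{-2m}(e^{-1/\rho}-1)^{-m}\omega$.

In the first case, $\rho^{-m}=(\rho/N)^\alpha$. So for a small constant $c_0$, both signals are samples of members of $\mathcal H^\alpha$. Put $H^2=\rho^{-2m}\|\omega\|_1$. In both cases, $H^2\asymp n^{1-\gamma}$ and
$$D\varphi=\omega D\theta_0,\qquad\|\varphi\|_2\le CH,\qquad\|\omega D\theta_0\|_1\le CH^2,\qquad\rho^{-m}\|\omega u\|_1\le H\|u\|_2.$$

Fix a small $\eta>0$, and work on the event of Lemma 5 with $b=1-\gamma-\eta$. If $\lambda\le(1+\eta)\lambda_0$, then (4) and Lemma 5(b) give $\|u\|_2^2\ge n^{1-\gamma-21\eta}$.

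Suppose instead that $\lambda>(1+\eta)\lambda_0$. Put $S=\|\omega D\hat\theta\|_1$ and $Z=\|u\|_2+\|\epsilon_0\|_2$, with $z_0,\epsilon_0$ from Lemma 5(a). We bound $S$ from both sides.

For the lower bound, let $t=\lceil\rho\rceil$ and
$$V=(T_{te_1}-I)^m=(I+T_{e_1}+\dots+T_{(t-1)e_1})^m\Delta_1^m,$$
evaluated at points with $x_1+mt\le N$. Direct calculation gives $\|\omega V\theta_0\|_1\ge c\rho^{-m}\|\omega\|_1$ for both signals. Also, $\|\omega V\hat\theta\|_1\le C\rho^mS$ and $\|\omega Vu\|_1\le C\|\omega u\|_1$. Therefore
$$S\ge cH^2-CHZ.$$

For the upper bound, let $\zeta=z-z_0$. Then $D^\top\zeta=\epsilon_0-u$ and $\|\zeta\|_\infty\le2\lambda$. In every row, $\zeta D\hat\theta\ge(\eta\lambda/2)|D\hat\theta|$. Since $\omega D\hat\theta=D(\varphi+\omega u)-[D,\omega]u$, inequality (16) gives, for any $\delta>0$,
$$\frac{\eta\lambda}2S\le\langle\epsilon_0-u,\varphi+\omega u\rangle+2\lambda\|[D,\omega]u\|_1\le Z(CH+Z)+2\lambda\big(\delta S+C\delta H^2+C_\delta HZ\big).$$

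Divide by $\lambda\ge1$, take $\delta$ small relative to $\eta$, and insert the lower bound on $S$. This gives $H^2\le C_\eta Z(H+Z)$, so $Z\ge c_\eta H$. As $\|\epsilon_0\|_2=o(H)$, we obtain $\|u\|_2^2\ge c_\eta n^{1-\gamma}$.

Both cases hold on one event, simultaneously for all $\lambda$. Since $\eta$ was arbitrary, the theorem follows. ∎

### A.4 Proof of Corollary 1

Theorems 1 and 2 give
$$n^{-\gamma(\alpha)-o(1)}\le R_{\rm KTF}(\alpha)\le n^{-\min\{\gamma(\alpha),\,2s/(2s+1)\}+o(1)}.$$
The difference $\gamma(\alpha)-2s/(2s+1)$ has the sign of $\min\{\alpha,\alpha^*\}-d/2$, and $2\alpha^*=2k+4+2/(2k+1)$. This proves (b) and (c). For (a), note that $k+1<d/2$ and
$$\gamma(\alpha)\le\frac{2\alpha}{\alpha/s+d}<\frac{2\alpha}{2\alpha+d}.\qquad∎$$

## Appendix B: Technical lemmas

**Lemma 1.** *Let $Q$ be a box with all sides comparable to $\rho\ge1$.*

*(a) We have $\|P_Qv\|_{\infty,Q}\le C|Q|^{-1}\|v\|_{1,Q}$ and $\|v-P_Qv\|_{1,Q}\le C\rho^m\|Dv\|_{1,Q}$.*

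*(b) For $0\le i\le m$ and $0<t\le\rho$,*
$$\|\Delta_j^iv\|_{1,Q}\le C\big(t^{m-i}\|Dv\|_{1,Q}+t^{-i}\|v\|_{1,Q}\big).$$

*(c) If $|\Delta_j^i\chi|\le A\rho^{-i}$ on $Q$ for all $j$ and $1\le i\le m$, then for $0<\delta\le1$,*
$$\|[D,\chi]v\|_{1,Q}\le CA\big(\delta\|Dv\|_{1,Q}+\delta^{1-m}\rho^{-m}\|v\|_{1,Q}\big).$$

*Proof.* On an integer interval $I$, rescaling and equivalence of norms give $\|\Delta^ip\|_\infty\le C|I|^{-i-1}\|p\|_1$ for polynomials $p$. In particular, the polynomial projection has entries of size at most $C/|I|$, and is bounded on $\ell_1$. If $p$ interpolates $g$ at the first $m$ points of $I$, repeated summation gives $\|\Delta^i(g-p)\|_1\le|I|^{m-i}\|\Delta^mg\|_1$.

These facts prove (a) in one dimension. In general, $P_Q=P_1\cdots P_d$ is a product of univariate projections, and
$$I-P_Q=\sum_jP_1\cdots P_{j-1}(I-P_j).$$

Part (b) is trivial for $t\le4m$. For larger $t$, cover each line by intervals of length comparable to $t$ that overlap in $m$ points. On each interval, apply the two univariate bounds to $p$ and $g-p$.

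For (c), the discrete Leibniz rule shows that row $(j,x)$ of $[D,\chi]v$ equals
$$\sum_{i<m}\binom mi\Delta_j^{m-i}\chi(x)\,\Delta_j^iv\big(x+(m-i)e_j\big).$$
Now apply (b) with $t=\delta\rho$. ∎

For $1\le\rho\le N$, call $\omega>0$ a *$\rho$-weight* if it changes by a bounded factor over distance $\rho$, and $|\Delta_j^i\omega|\le C\rho^{-i}\omega$ for $i\le m$. Summing Lemma 1(c) over a cover with bounded overlap gives, for every $\delta>0$,
$$\|[D,\omega]v\|_1\le\delta\|\omega Dv\|_1+C_\delta\rho^{-m}\|\omega v\|_1.\tag{16}$$
Our main example is $\omega_x(x')=\prod_j\operatorname{sech}((x_j'-x_j)/\rho)$, summed over periods when we work on $\mathbb T$. It satisfies $\omega_x\ge c$ on $B(x,\rho)$ and $\|\omega_x\|_1\le C\rho^d$.

**Lemma 2.** *The orthogonal complement of the polynomials on $\Omega$ has an orthonormal basis $(\psi_i)$, with $\psi_i$ supported on a cell $Q_i$ of longest side $r_i$, such that*
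$$|\langle\psi_i,v\rangle|\le Cr_i^{m-d/2}\|Dv\|_{1,Q_i},\qquad\sum_{i:\,r_i\ge r}|\langle\psi_i,v\rangle|\le Cr^{m-d/2}\|Dv\|_1.\tag{17}$$
*With probability at least $1-n^{-10}$, writing $\epsilon_0=P_\Omega\epsilon$,*
$$\epsilon=D^\top z_0+\epsilon_0,\qquad\|z_0\|_\infty\le C\sqrt{\log n},\qquad\|\epsilon_0\|_\infty\le C\sqrt{(\log n)/n}.\tag{18}$$
*The same holds on $\mathbb T$, with its fundamental cube in place of $\Omega$.*

*Proof.* Bisect all sides repeatedly, as evenly as possible, until the cells are single points. For each cell $Q$, consider the functions that are polynomial on each child of $Q$ and orthogonal to polynomials on $Q$. An orthonormal basis of this space has boundedly many members, each with sup norm at most $C|Q|^{-1/2}$.

Lemma 1(a) now gives the first bound in (17). Cells of one generation are disjoint and $m<d/2$, so a geometric sum gives the second.

With the stated probability, $\|P_\Omega\epsilon\|_2$ and all $|\langle\epsilon,\psi_i\rangle|$ are at most $C\sqrt{\log n}$. Then (17) gives $\langle\epsilon-\epsilon_0,v\rangle\le C\sqrt{\log n}\,\|Dv\|_1$ for every $v$. Duality provides $z_0$, and Lemma 1(a) bounds $\epsilon_0$. On $\mathbb T$, set $z_0=0$ in the rows that wrap around. ∎

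**Lemma 3.** *Let $\lambda=\log^3n$, and assume (18). On $\Omega$ or $\mathbb T$, for any signal and any $\rho$-weight,*
$$\|\omega u^2\|_1+\lambda\|\omega Du\|_1\le C\lambda\big(\|\omega D\theta_0\|_1+h\|\omega\|_1+\rho^{-m}\|\omega u\|_1\big).\tag{19}$$
*If $\|\omega_xD\theta_0\|_1\le Ch'\rho^d$ for some $h'\ge h$, then*
$$\|u\|_{2,B(x,\rho)}^2+\lambda\|Du\|_{1,B(x,\rho)}\le C\rho^d\big(\lambda h'+\lambda^2\rho^{-2m}\big).\tag{20}$$

*Proof.* Let $\zeta=z-z_0$, so that $u=\epsilon_0-D^\top\zeta$. Taking the inner product with $\omega u$ gives
$$\|\omega u^2\|_1+\langle\zeta,\omega Du\rangle=\langle\epsilon_0,\omega u\rangle-\langle\zeta,[D,\omega]u\rangle.$$
Since $\|z_0\|_\infty\le\lambda/2$, condition (4) implies $\zeta Du\ge(\lambda/2)|Du|-2\lambda|D\theta_0|$ in every row. Also $|\epsilon_0u|\le u^2/2+\lambda h$. Applying (16) with $\delta=1/8$ proves (19). For (20), use $C\lambda\rho^{-m}|u|\le u^2/2+C^2\lambda^2\rho^{-2m}/2$. ∎

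The next lemma is the partial regularity estimate, and is deterministic. Given $z$ with $\|z\|_\infty\le\lambda$ on $\mathbb T$, define
$$\mu_v(x,r)=\|Dv\|_{1,B(x,r)},\qquad G_v(x,r)=\sum_{\text{stencils in }B(x,r)}\big(\lambda|Dv|-z\,Dv\big).$$
Every term in the second sum is nonnegative.

**Lemma 4.** *There are arbitrarily large powers of two $K$ for which the following holds, with constants $\delta,C>0$ and a power of two $r_0$ depending only on $k,d,K$.*

*Let $\|z_0\|_\infty\le\delta\lambda$ and $q=D^\top(z-z_0)$. Let $r\ge r_0$ be a power of two with $Kr\le\ell\le N'/10$. Then at least $7/8$ of the points $x$ in any ball of radius $\ell$ satisfy, for all $v$,*
$$\mu_v(x,r)\le K^{m-d+1/2}\mu_v(x,Kr)+\frac C\lambda\Big(G_v(x,Kr)+\|q\|_{2,B(x,Kr)}\|v\|_{2,B(x,Kr)}\Big).$$

*Proof.* Let $\kappa$ be a small power of two, chosen below, and put $\delta=\kappa^{dm}$. Take $r_0$ large in terms of $\delta$. For a power of two $\rho\ge r_0$, put $t=\delta\rho$ and $A=M_t^3$.

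Call $(x,\rho)$ *flat* if each of the $d$ components of $Az$ oscillates by at most $\lambda/2$ on $B=B(x,\rho)$. We first prove a decay estimate at a flat pair, and then count the pairs that are not flat. Until $\kappa$ is fixed, constants do not depend on it.

*At a flat pair, the differences have essentially one sign.* Replace $v$ by $v-P_Bv$ on $B$. This preserves $Dv$ there, and does not increase $\|v\|_{2,B}$. Put $\mu=\mu_v(x,\rho)$. Lemma 1 gives
$$\|v\|_{1,B}\le C\rho^m\mu,\qquad\|\Delta_jv\|_{1,B}\le C\rho^{m-1}\mu.\tag{21}$$
By flatness, there are signs $\sigma_j$ with $\sigma_j(Az)_j\ge-\lambda/2$ on $B$. Define
$$\mu^-=\sum_j\|(\sigma_j\Delta_j^mv)_-\|_{1,B(x,\rho/2)}.$$
Let $0\le\chi\le1$ be a smooth cutoff at scale $\rho$, equal to one on $B(x,\rho/2)$ and supported in $B(x,3\rho/4)$. As $|Az|\le\lambda$,
$$\frac\lambda2\mu^-\le\sum\chi\big(\lambda|Dv|-(Az)Dv\big)\le G_v(x,\rho)+\langle(I-A)z,\chi Dv\rangle.$$
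Put $\zeta=z-z_0$ and $w=[D,\chi]v$. Since $A$ commutes with $D^\top$, the last term equals
$$\langle(I-A)z_0,\chi Dv\rangle+\langle(I-A)q,\chi v\rangle-\langle\zeta,(I-A^\top)w\rangle.$$
The first two terms are at most $2\delta\lambda\mu$ and $2\|q\|_{2,B}\|v\|_{2,B}$. For the third, $A^\top$ is an average of shifts with $|a|\le3\delta\rho$, and
$$w-T_aw=[D,\chi](v-T_av)+[D,\chi-T_a\chi]T_av.$$
Both commutators are supported in $B'=B(x,7\rho/8)$, and $B'+a\subseteq B$. By (21), $\|v-T_av\|_{1,B'}\le C\delta\rho^m\mu$. Lemma 1(c), with $\delta^{1/m}$ as its parameter, bounds the first commutator in $\ell_1$ by $C\delta^{1/m}\mu$. Since $|\Delta_j^i(\chi-T_a\chi)|\le C\delta\rho^{-i}$, the same lemma bounds the second by $C\delta\mu$. Altogether,
$$\mu^-\le C\kappa^d\mu+CF,\qquad F=\lambda^{-1}\big(G_v(x,\rho)+\|q\|_{2,B}\|v\|_{2,B}\big).\tag{22}$$

*Differences of one sign prevent spikes.* Let $g$ be a function on the integer interval $I=[-\rho/2,\rho/2]$. We claim that for $|p|\le\rho/4$,
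$$|g(p)|\le C\rho^{-1}\|g\|_{1,I}+C\rho^{m-1}\|(\Delta^mg)_-\|_{1,I}.\tag{23}$$
Indeed, an $m$th difference with integer step $1\le b\le\rho/(4m)$ is a combination of values of $\Delta^mg$ with coefficients in $[0,b^{m-1}]$. It is therefore at least $-\rho^{m-1}\|(\Delta^mg)_-\|_{1,I}$. Its last two nodes have coefficients $-m$ and $1$. Placing $p$ at these two nodes bounds $g(p)$ from above and from below in terms of the other nodes. Averaging over $b$ gives (23).

Let $E_j$ be the box centered at $x$ with half-width $\rho/2$ in the first $j$ directions and $2\kappa\rho$ in the others. Applying (23) to $\sigma_jv$ along direction $j$ gives
$$\|v\|_{1,E_{j-1}}\le C\kappa\|v\|_{1,E_j}+C\rho^m\mu^-.$$
After $d$ steps, (21) yields $\|v\|_{1,B(x,2\kappa\rho)}\le C\rho^m(\kappa^d\mu+\mu^-)$.

Take a smooth cutoff $0\le\chi'\le1$, equal to one on $B(x,\kappa\rho)$ and supported in $B(x,3\kappa\rho/2)$. Summation by parts gives
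$$\mu_v(x,\kappa\rho)\le\sum_j\sigma_j\langle\chi',\Delta_j^mv\rangle+2\mu^-\le C(\kappa\rho)^{-m}\|v\|_{1,B(x,2\kappa\rho)}+2\mu^-.$$
By (22), this is at most $C\kappa^{d-m}\mu+C\kappa^{-m}F$. We now fix $\kappa$ so small that every flat pair satisfies
$$\mu_v(x,\kappa\rho)\le\kappa^{d-m-1/4}\mu_v(x,\rho)+CF.\tag{24}$$

*Most pairs are flat.* If $(x,\rho)$ is not flat, some first difference of $M_t^3z$ in $B$ has size at least $c\lambda/\rho$. By Jensen's inequality and $t=\delta\rho$,
$$\sum_{i,j}\|t\Delta_iM_t^2z_j\|_{2,B(x,2\rho)}^2\ge c\lambda^2\rho^d.$$
For $x\in B(x_0,\ell)$ and $\rho\le\ell$, the left side is unchanged if we replace $z$ by $z'=z1_{B(x_0,4\ell)}$. Summing over $x$ and $\rho$, the number of such pairs that are not flat is at most
$$C\lambda^{-2}\sum_{t\text{ dyadic}}\sum_{i,j}\|t\Delta_iM_t^2z_j'\|_2^2.$$
At frequency $\phi\in[-\pi,\pi]^d$, the Fourier multiplier of $t\Delta_iM_t^2$ has modulus at most $C\min\{t|\phi_i|,(t|\phi_i|)^{-1}\}$. Its squares have a bounded sum over dyadic $t$. By Parseval's identity, the count is at most $C\lambda^{-2}\|z'\|_2^2\le C\ell^d$.

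So there is a constant $J_0$ such that at least $7/8$ of the points of $B(x_0,\ell)$ have at most $J_0$ radii that are not flat. At such a point, pass through the radii $r\kappa^{-J},\dots,r\kappa^{-1}$. Use (24) at the flat radii, and monotonicity of $\mu_v(x,\cdot)$ at the others. For all large $J$,
$$(d-m-1/4)(J-J_0)\ge(d-m-1/2)J.$$
This proves the lemma with $K=\kappa^{-J}$. ∎

The last lemma gives a dichotomy. Either a tuning parameter lets a substantial amount of noise through, or it exceeds by a fixed factor the level needed to remove almost all of the noise.

**Lemma 5.** *Fix $0<b<1$ and $0<\eta<b/20$. There is a deterministic $\lambda_0=\lambda_0(n)\to\infty$ such that, on $\Omega$, with probability tending to one:*

*(a) $\epsilon=D^\top z_0+\epsilon_0$, for some $z_0,\epsilon_0$ with $\|z_0\|_\infty\le\lambda_0$ and $\|\epsilon_0\|_2^2\le n^b\log^2n$;*

*(b) $\|\epsilon-D^\top z\|_2^2\ge n^{b-20\eta}$ whenever $\|z\|_\infty\le(1+\eta)\lambda_0$.*

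*Proof.* Fix a small $\delta>0$, to be chosen in terms of $\eta$ and $b$. Unsubscripted constants do not depend on $\delta$.

*A cutting estimate.* We claim that there is a constant $\Lambda=\Lambda(\delta)$ with the following property. Let $r>m$ be fixed and $N$ large. For any $x\in\Omega$ and any $\theta$, there is a vector $v$ supported in $B(x,\Lambda r)$ such that
$$\theta-v\text{ is a polynomial on }B(x,r),\qquad\|Dv\|_1\le(1+\delta)\|D\theta\|_{1,B(x,\Lambda r)}.\tag{25}$$

Take $\Lambda=8^{T+1}$, and consider the disjoint shells $\Sigma=\Omega\cap B(x,4R)\setminus B(x,R)$ for $R=8r,\dots,8^Tr$. Discard those for which the distance from $x$ to some face of $\Omega$ lies in $(R,4R)$. At most $2d$ shells are discarded, so some remaining shell satisfies
$$\|D\theta\|_{1,\Sigma}\le\frac{\|D\theta\|_{1,B(x,\Lambda r)}}{T-2d}.$$

This shell is the union of the boxes $\{x'\in\Omega\cap B(x,4R):\pm(x_j'-x_j)>R\}$. Each box is empty or has sides comparable to $R$, and at least one is nonempty for each $j$. Nonempty boxes with different $j$ overlap in a box with sides comparable to $R$. Apply Lemma 1(a) on each box, and compare the polynomials on the overlaps by equivalence of norms. This gives a single polynomial $p$ with $\|\theta-p\|_{1,\Sigma}\le CR^m\|D\theta\|_{1,\Sigma}$.

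Set $v=\chi(\theta-p)$, where $0\le\chi\le1$ is a smooth cutoff equal to one on $B(x,2R)$ and supported in $B(x,3R)$. Every stencil on which $\chi$ is nonconstant lies in one of the boxes. Lemma 1(c) therefore gives
$$\|Dv\|_1\le\|D\theta\|_{1,B(x,\Lambda r)}+C\|D\theta\|_{1,\Sigma}.$$
Taking $T$ large proves (25).

*The choice of $\lambda_0$.* Fix an integer $r_*>m$ with $r_*^{m-d/2}\le\delta$. Put $J=\lceil4/\delta^2\rceil$ and $\rho=(3\Lambda)^{2J}r_*$. For $x\in\Omega$, define
$$X_x=\max\{\langle\epsilon,v\rangle:\ v\text{ supported in }B(x,\rho),\ \|Dv\|_1\le1\}.$$
Summing along lines, from a side on which $v$ vanishes, shows that such vectors satisfy $\|v\|_1\le C_\rho\|Dv\|_1$. Thus $X_x$ is a norm of the noise on $B(x,\rho)$, and its law has no atoms.

Choose $t$ so that $\sum_x\mathbb P(X_x>t)=n^b$, and put $\lambda_0=(1+\eta)t$. Since $X_x\ge|\epsilon_x|/(d2^m)$, we have $t\ge c\sqrt{\log n}$, with $c$ depending only on $b,k,d$.

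*Proof of (a).* The coefficients $g_i=\langle\epsilon,\psi_i\rangle$ are i.i.d. $N(0,1)$. Call an index $i$ *large* if $r_i\le r_*$ and $|g_i|>\delta\sqrt{\log n}$. With probability tending to one, the following three statements hold:

- $\max_i|g_i|\le2\sqrt{\log n}$ and $\|P_\Omega\epsilon\|_\infty\le C\sqrt{(\log n)/n}$.
- At most $n^b\sqrt{\log n}$ points have $X_x>t$, by Markov's inequality.
- No ball of radius $\rho$ contains the cells of more than $J$ large indices. The failure probability here is at most $C_\rho n(2n^{-\delta^2/2})^J$.

Let $g=\sum_{i\text{ large}}g_i\psi_i$ and $w=\epsilon-P_\Omega\epsilon-g$. By (17),
$$|\langle w,v\rangle|\le C\delta t\|Dv\|_1\quad\text{for all }v.\tag{26}$$

We next group the large indices. Start with one ball of radius $r_*$ for each, centered in its cell. Whenever two balls $B(x,r)$ and $B(x',r')$ with $r\ge r'$ have intersecting $\Lambda$-fold enlargements, replace both by $B(x,3\Lambda r)$, which contains them.

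A ball carrying $j$ indices has radius at most $(3\Lambda)^{j-1}r_*$. The first ball to carry more than $J$ indices would carry at most $2J$, contradicting the third statement above. The process therefore ends with balls $B=B(x,r)$ that carry at most $J$ indices each, satisfy $\Lambda r\le\rho$, and have disjoint enlargements. Write $g=\sum_Bg_B$ accordingly.

Let $\epsilon_0$ be $P_\Omega\epsilon$ plus the sum of $g_B$ over the balls whose centers have $X_x>t$. Then $\|\epsilon_0\|_2^2\le n^b\log^2n$ for large $n$.

For any other ball $B=B(x,r)$ and any $\theta$, take $v$ from (25). The vector $g_B$ is orthogonal to polynomials, and $v$ vanishes on the other balls. Hence
$$\langle g_B,\theta\rangle=\langle g,v\rangle=\langle\epsilon-P_\Omega\epsilon-w,v\rangle\le(1+C\delta)t\,\|D\theta\|_{1,B(x,\Lambda r)}.$$
Sum over these balls and use (26) again. This gives $\langle\epsilon-\epsilon_0,\theta\rangle\le(1+C\delta)t\|D\theta\|_1$ for all $\theta$. Choose $\delta$ with $C\delta\le\eta$. Part (a) follows by duality.

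*Proof of (b).* Let $\kappa=(1+\eta)^3$, so that $2(\kappa^2-1)\le16\eta$. The noise on $B(x,\rho)$ has bounded dimension, so its squared norm exceeds $4\log n$ with probability at most $1/n$. Since $X_x$ is homogeneous, rescaling the Gaussian integral by $\kappa$ gives
$$\mathbb P(X_x>\kappa t)\ge n^{-2(\kappa^2-1)}\big(\mathbb P(X_x>t)-1/n\big).$$
The number of points with $X_x>\kappa t$ thus has mean at least $n^{-16\eta}(n^b-1)$, which tends to infinity. Each indicator is independent of all but boundedly many others, so the variance is at most $C_\rho$ times the mean. With probability tending to one, the number is at least half its mean.

At each such point, let $v$ attain $X_x$. For every $z$ with $\|z\|_\infty\le(1+\eta)\lambda_0$,
$$\langle\epsilon-D^\top z,v\rangle\ge\kappa t-(1+\eta)^2t\ge\eta t.$$
Consequently, $\|\epsilon-D^\top z\|_{2,B(x,\rho)}\ge\eta t/C_\rho$. These balls have bounded overlap, so squaring and summing proves (b). ∎
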